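# Steepest Descent on Jump Systems under Sum Constraints: Tight Bounds for One Constraint and an Exponential Lower Bound for Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

An M-convex function on a constant-parity jump system can be minimized under a component sum constraint by steepest descent with any fixed even radius of at least four. We show that the number of updates is not bounded by any function of the initial $\ell_1$-distance $d$ to the optimum, even for the minsquare factor problem on forests. With a suitable tie-breaking rule, the worst case is $\Theta(d\log n)$ for minsquare factors of simple graphs on $n$ vertices, when $n$ is large relative to $d$. For general M-convex functions in $n$ variables it is $\Theta(n)$ at a suitable constant distance. With two sum constraints, radius eight still certifies optimality. However, steepest descent started at distance 32 from the unique optimum can move to distance $2^{\Omega(n)}$, and hence take exponentially many updates. All lower bounds hold regardless of tie-breaking.

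Keywords: jump system, minsquare factor, discrete convex function, steepest descent, lower bound

AMS Classifications: 90C10; 90C27, 90C35, 90C60.

## 1 Introduction

Murota [7] proved that, for an M-convex function on a constant-parity jump system, a point with a prescribed component sum is optimal whenever no better such point lies within $\ell_1$-distance four. This extends the criterion of Apollonio and Sebő [2] for the minsquare factor problem, which asks for a subgraph with a given number of edges and the least sum of squared degrees.

Section 5 of [7] proposes descent algorithms for both unconstrained and constrained minimization. It suggests, without proof and without specifying a descent rule, that the number of updates may be bounded by the $\ell_1$-distance $d$ from the initial point to the optimum. For integer-valued functions it also mentions the bound given by the initial gap $\Delta$ in function value.

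For unconstrained minimization the distance bound has been confirmed. Murota and Tanaka [9] analyzed steepest descent with radius two, and Minamikawa and Shioura [5] showed that it makes exactly $d/2$ updates; see Shioura [12] for base polyhedra. The methods analyzed for a sum constraint are of another kind. Algorithm I of [7], and the algorithm of Oki and Shioura [10] for a subset sum on a base polyhedron, pass through optimal solutions for successive values of the sum. We are not aware of an earlier bound in terms of distance for steepest descent within the constraint hyperplane.

This paper determines how much of the distance bound survives under sum constraints. Let $n$ be the number of variables and $R$ the radius of the neighborhood, a fixed even number. Our upper bounds use a fixed tie-breaking rule, and our lower bounds hold for every such rule.

(i) With one constraint and $R\ge4$, the distance to a nearest optimum of the initial point never increases. The number of updates is $O(nd^2)$, and for integer-valued functions it is $O(d\log(2+\Delta/d))$ (Theorem 3.3).

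(ii) The second bound is attained up to a constant factor, and so is the first for fixed $d$. For minsquare factors of simple graphs the number of updates is $O(d\log n)$, and this is attained on forests. In these examples $d$ is any multiple of $2R$ (Theorems 4.1 and 4.2).

(iii) With two constraints, radius eight guarantees optimality. Yet for every $R\ge 8$ divisible by four, the distance can grow from $4R$ to $2^{\Omega(n)}$ (Theorem 5.2). Up to the signs of variables, the function is the minimum weight of a perfect $b$-matching in a bipartite graph.

The following table shows the worst cases for $d=32$. The column for $\Delta$ refers to integer-valued functions.

| sum constraints | radius | updates, in $n$ | updates, in $\Delta$ | largest distance reached |
|---|---|---|---|---|
| none [5] | 2 | $d/2$ | $d/2$ | $d$ |
| one | 4 or 8 | $\Theta(n)$ | $\Theta(\log\Delta)$ | $d$ |
| two | 8 | $2^{\Omega(n)}$ | $\Delta^{\Theta(1)}$ | $2^{\Omega(n)}$ |

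Exponentially long steepest trajectories are known for general local search problems [3], and we use the device, customary there, of widely separated weights. In our example the function is M-convex, every local optimum is global, and the optimum lies at constant distance from the initial point.

## 2 Exchange Properties and Steepest Descent

Let $V$ be a set of $n$ elements. We write $\chi_v$ for the characteristic vector of $v\in V$ and call $\pm\chi_v$ a *unit vector*. For $x,y\in\mathbf Z^V$ and $S\subseteq V$, put $x(S)=\sum_{v\in S}x(v)$, and let $[x,y]$ be the smallest integer box containing $x$ and $y$. The positive and negative supports of $x$ are $\mathrm{supp}^+(x)$ and $\mathrm{supp}^-(x)$. A unit vector $s$ is an *$(x,y)$-increment* if $x+s\in[x,y]$.

A function $f:J\to\mathbf R$ on a nonempty set $J\subseteq\mathbf Z^V$, extended by $+\infty$ outside $J$, is *M-convex* [7] if it has the following property.

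**(M-EXC)** Whenever $x,y\in J$ and $s$ is an $(x,y)$-increment, some $(x+s,y)$-increment $t$ satisfies
$$f(x)+f(y)\ge f(x+s+t)+f(y-s-t).$$

The domain $J$ is then a constant-parity jump system. The axiom is preserved by restriction to a box, by addition of a separable convex function, and by changing the signs of variables; see also [8].

Put $J_k=\{x\in J\mid x(V)=k\}$ and $\Lambda=\{k\mid J_k\ne\emptyset\}$. Consecutive members of $\Lambda$ differ by two. Let $M_k$ be the set of minimizers of $f$ on $J_k$, and let $f^\alpha(x)=f(x)-\alpha\,x(V)$. We use the following results, numbered as in the report version of [7].

**Theorem 2.1 (Murota [7])** *Let $f:J\to\mathbf R$ be M-convex.*

1. *For $x,z\in J$ we have $f(x)-f(z)\le\frac12\|x-z\|_1\max_{s,t}\,(f(x)-f(x+s+t))$, where $s,t$ range over unit vectors (by Proposition 3.1 there).*
2. *If $x\in J_k\setminus M_k$, then $f(y)<f(x)$ for some $y\in J_k$ with $\|y-x\|_1\le4$ (Theorem 4.1 there).*
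3. *Let $J$ be finite and $z\in M_l$. Then $z$ minimizes $f^\alpha$ over $J$ for some $\alpha$. If $l+2\in\Lambda$, then $z\le z'$ for some $z'\in M_{l+2}$ (Theorems 4.2 and 4.3 there).*

It is convenient to state the local exchange inequality in a symmetric form.

**Lemma 2.2** *Let $f$ be M-convex, let $x\in\mathbf Z^V$, and let $s_1,\dots,s_4$ be unit vectors. Each of the following four quantities is at least the minimum of the other three:*
$$\begin{aligned}
Q_0&=f(x)+f(x+s_1+s_2+s_3+s_4), & Q_1&=f(x+s_1+s_2)+f(x+s_3+s_4),\\
Q_2&=f(x+s_1+s_3)+f(x+s_2+s_4), & Q_3&=f(x+s_2+s_3)+f(x+s_1+s_4).
\end{aligned}$$

(Proof) Consider $Q_0$, which we may assume finite. If two of the $s_i$ cancel, it equals one of the other quantities. Otherwise (M-EXC) applies with $s=s_1$. For $Q_1$, use the same argument at $x+s_1+s_2$ with the vectors $-s_1,-s_2,s_3,s_4$. The other two cases are symmetric. ■

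Let $F\subseteq J$ be a feasible region on which $f$ attains its minimum. For an even integer $R$, put
$$N(x)=\{y\in F\mid \|y-x\|_1\le R\}.$$

**Algorithm SD($R$)**

> Set $x:=x_0$, a given point of $F$;
> **while** $x$ does not minimize $f$ over $N(x)$ **do** replace $x$ by a minimizer of $f$ over $N(x)$.

We denote the iterates by $x_0,x_1,\dots$ and the number of updates by $T$. We write $d$ for the $\ell_1$-distance from $x_0$ to a nearest minimizer of $f$ on $F$, and $\Delta=f(x_0)-\min_F f$. We assume $d>0$.

## 3 Descent under One Sum Constraint

In this section $F=J_k$ and $R\ge4$. Without constraints, every component of a steepest move points toward a minimizer. This is the minimizer cut property [5], [9], [11]. Under a sum constraint, half of this property remains.

**Lemma 3.1** *Let $z$ minimize an M-convex function $f$ over $J$. Let $\bar x\in\mathbf Z^V$ and $u\ne v$. Suppose that $y=\bar x+\chi_u-\chi_v$ satisfies $f(y)<f(y')$ for every other point $y'$ of the form $\bar x+\chi_p-\chi_q$, where $p=q$ is allowed. Then $z(u)>\bar x(u)$ or $z(v)<\bar x(v)$.*

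(Proof) See Section 6.1. ■

**Theorem 3.2** *Let $f$ be M-convex on a finite $J$, let $x\in J_k$, and suppose that $y$ is the unique minimizer of $f$ over $N(x)$. For every $l\in\Lambda$, every $z\in M_l$ satisfies at least one of the following:*

**(CUT$_+$)** $z(u)\ge y(u)$ *for all* $u\in\mathrm{supp}^+(y-x)$,

**(CUT$_-$)** $z(v)\le y(v)$ *for all* $v\in\mathrm{supp}^-(y-x)$.

*Consequently $\|y-z\|_1\le\|x-z\|_1$.*

(Proof) Suppose that $u$ violates the first condition and $v$ the second. Put $\bar x=y-\chi_u+\chi_v$, so that $z(u)\le\bar x(u)$ and $z(v)\ge\bar x(v)$. Every point $\bar x+\chi_p-\chi_q$ has component sum $k$ and lies within distance $R$ of $x$. Choose $\alpha$ such that $z$ minimizes $f^\alpha$. Then Lemma 3.1 for $f^\alpha$ gives a contradiction.

The positive and negative parts of $y-x$ each have norm $\|y-x\|_1/2$. One of them reduces the distance to $z$ by this amount, and the other increases it by at most this amount. ■

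For the upper bounds we adopt the following rule, in the spirit of [6].

**(TIE)** Among points of equal function value, prefer those nearest to $x_0$, and among these the lexicographically smallest.

Let $x^*$ be the point of $M_k$ preferred by this rule. Thus $\|x_0-x^*\|_1=d$.

**Theorem 3.3** *Let $f$ be M-convex and $M_k\neq\emptyset$. For even $R\ge4$, Algorithm SD($R$) on $J_k$ with (TIE) has the following properties.*

1. *The distance $\|x_\tau-x^*\|_1$ is nonincreasing in $\tau$.*
2. *If $f$ is integer-valued, then $T\le\frac d2\ln(1+\Delta/d)+d+1$.*
3. *We have $T\le nd^2+2d+1$. If $J\subseteq\{0,1\}^V$, then $T\le(n+2)d+1$.*

(Proof) (1) Take any finite initial part of the run, and restrict $f$ to a finite box containing these iterates and $x^*$. With $V=\{v_1,\dots,v_n\}$, put
$$\tilde f(x)=f(x)+\varepsilon\|x-x_0\|_1+\sum_{i=1}^n\varepsilon^{i+1}x(v_i).\tag{3.1}$$
This function is M-convex. For small $\varepsilon>0$ it is injective on its domain and orders the points first by $f$ and then by (TIE). So we can apply Theorem 3.2 to $\tilde f$ with $z=x^*$.

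(2) Let $x=x_\tau$ and $g=f(x)-f(x_{\tau+1})>0$. Put
$$g_+=\max_{p,p'}\,(f(x)-f(x+\chi_p+\chi_{p'})),\qquad g_-=\max_{q,q'}\,(f(x)-f(x-\chi_q-\chi_{q'})),$$
where $-\infty$ is allowed. Apply Lemma 2.2 to $\chi_p,\chi_{p'},-\chi_q,-\chi_{q'}$. All points occurring in $Q_0,Q_2,Q_3$ have sum $k$ and lie within distance four of $x$. Hence $Q_1\ge2f(x)-2g$, that is, $g_++g_-\le2g$.

We can therefore choose $\alpha$ with $g_++2\alpha\le g$ and $g_--2\alpha\le g$. Then $f^\alpha(x)-f^\alpha(x+s+t)\le g$ for all unit vectors $s,t$. Theorem 2.1 (1) and part (1) yield
$$f(x)-f(x^*)=f^\alpha(x)-f^\alpha(x^*)\le gd/2.$$
We finish with the standard geometric improvement argument [1]. Each update multiplies the gap by at most $1-2/d$. After $\lceil\frac d2\ln(1+\Delta/d)\rceil$ updates the gap is at most $d$, and at most $d$ further updates are possible.

(3) See Section 6.2. ■

## 4 Lower Bounds and Minsquare Factors

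Although the distance does not increase, it can stay constant for an arbitrarily long time. Recall that the degree sequences of the subgraphs of a graph form its *degree system*, on which every separable convex function is M-convex [7, Examples 2.1 and 2.2].

**Theorem 4.1** *Let $R\ge4$ be even, let $d$ be a positive multiple of $2R$, and let $n\ge4$. There exist an integer linear function on the degree system $J$ of a multigraph with $n$ vertices, a number $k$, and a point $x_0\in J_k$ at distance $d$ from the unique optimum, such that every run of SD($R$) on $J_k$ satisfies*
$$T=\frac d{2R}\,(n-2)=\frac d{2R}\log_{R+1}\Bigl(1+\frac{4\Delta}d\Bigr).$$

(Proof) We treat a slightly larger family, which is needed for the next theorem. Put $\rho=R/2$, $W=R+1$ and $m=d/4$, so that $\rho$ divides $m$. Let $m=\kappa\mu$ for positive integers $\kappa,\mu$, and let $L\ge3$.

Take $\kappa$ disjoint copies of a path $v_0v_1\cdots v_L$ and replace every edge by $\mu$ parallel edges. An edge joining copies of $v_{i-1}$ and $v_i$ is of *class $i$*. In every copy define
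$$c(v_0)=0,\qquad c(v_i)=W^{L-i}-c(v_{i-1}).$$
Let $f(x)=\langle c,x\rangle$ and $k=2m$. Then
$$f(x)=\sum_{i=1}^LW^{L-i}\,\nu_i(x),$$
where $\nu_i(x)$ is the number of edges of class $i$ in a subgraph with degree sequence $x$. The unique optimum consists of all $m$ edges of class $L$. Let $x_0$ consist of all $m$ edges of class 1. The distance between them is $4m=d$, and $\Delta=m(W^{L-1}-1)$.

Let $X_j$ be the sum of $x$ over the copies of $v_j$. Then
$$\nu_i(x)=X_{i-1}-X_{i-2}+\cdots=X_i-X_{i+1}+\cdots,$$
so $|\nu_i(y)-\nu_i(x)|\le\rho$ for $y\in N(x)$. Two points of $N(x)$ thus differ by at most $W-1$ in every $\nu_i$. It follows that $f$ orders $N(x)$ lexicographically by $(\nu_1,\dots,\nu_L)$.

We show by induction that every nonoptimal iterate $x$ has the following form for some $i<L$: only classes $i$ and $i+1$ are used, each path contains exactly $\mu$ edges, and $\nu_i(x)$ is a positive multiple of $\rho$.

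Replacing $\rho$ edges of class $i$ by edges of class $i+1$ in the same paths is a move of length $R$. The next iterate $y$ therefore uses no class below $i$ and has $\nu_i(y)=\nu_i(x)-\rho$. So $X_{i-1}$ falls by $\rho$.

Since $y(V)=x(V)$, the negative part of $y-x$ has norm at most $\rho$. Hence no copy of $v_i$ loses degree, and each path still has at least $\mu$ edges of classes $i$ and $i+1$. As there are only $m$ edges in all, each path has exactly $\mu$ such edges and no others. This completes the induction.

Each class below $L$ is emptied in $m/\rho$ updates, and so
$$T=(L-1)\,\frac m\rho=(L-1)\,\frac d{2R}.\tag{4.1}$$
The theorem is the case $\kappa=1$, $L=n-1$. ■

**Example 4.1** For $R=4$, $d=8$ and $n=5$, the edge weights are $125,25,5,1$, and the run is
$$(2,2,0,0,0)\to(0,2,2,0,0)\to(0,0,2,2,0)\to(0,0,0,2,2).$$
On a longer path the two edges slide in the same way while the initial distance remains eight. For $n\ge 11$ we have $T>d$. ■

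The same behavior occurs for the unweighted sum of squares.

**Theorem 4.2** *Let $R\ge4$ be even, and let $f(x)=\sum_v x(v)^2$ on the degree system of a simple graph with $n$ vertices.*

1. *Algorithm SD($R$) on $J_k$ with (TIE) satisfies $T\le\frac d2\ln(2n+1)+d+1$.*
2. *For every positive multiple $d$ of $2R$, there are arbitrarily large forests, each with a number $k$ and an initial point at distance $d$ from the unique optimum, on which every run satisfies*
$$T\ge\frac d{33R}\log_{R+1}n.$$

(Proof) (1) All degrees are less than $n$, so $\Delta\le2nd$. Apply Theorem 3.3 (2).

(2) Take the graph of the preceding proof with $\mu=1$, $\kappa=m$, and any $L\ge 3$ with $W^L\ge m$. Note that $|c(v)|\le W^L$. Put
$$H=(3mL)^2,\qquad D=7mLHW^L,$$
and attach $D+Hc(v)$ new leaves to each path vertex $v$. Let $P$ be the total number of new leaves, and prescribe $P+m$ edges.

A feasible subgraph that omits $j$ of the new edges has $m+j$ path edges. Write its degree at a path vertex $v$ as $D+Hc(v)+\delta(v)$. Then $\sum_v\delta(v)=2m+j$ and $\|\delta\|_1\le2m+3j\le3mL$. The objective value is
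$$\text{const}+(2D-1)\,j+2H\langle c,\delta\rangle+\sum_v\delta(v)^2 .$$
The last term lies between $0$ and $H$, and the term before it has absolute value at most $6mLHW^L$. So the objective compares subgraphs first by $j$ and then by the integer $\langle c,\delta\rangle$.

When $j=0$, the vector $\delta$ is a feasible point of the linear instance, and distances in the two instances agree. Start from all new edges together with the edges of class 1. Every run is then a run for the linear instance, and (4.1) holds. Finally,
$$n\le m(L+1)(2D+1)\le378\,m^4L^4W^L\le W^{11L}.$$
Together with $L-1\ge2L/3$, this gives the bound. ■

**Remark 4.1** A descent with at most $d/2$ updates always exists. To see this, apply Theorem 2.1 (2) repeatedly to the restriction of $f$ to $[x,x^*]$, where $x$ is the current point. That choice of moves uses knowledge of $x^*$. Theorems 4.1 and 4.2 show that choosing the best neighbor fails to achieve such a bound for any fixed radius. They do not affect Algorithms I and II of [7]. ■

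## 5 Descent under Two Sum Constraints

Let $(V_0,V_1)$ be a partition of $V$, and let
$$F=\{x\in J\mid x(V_0)=k_0,\ x(V_1)=k_1\}.\tag{5.1}$$
We first check that SD($R$) remains correct for $R\ge8$. This follows from the aggregation theorem of Kobayashi, Murota and Tanaka [4, Theorem 11]. It states that, for an M-convex $f$ and a partition $(S_1,\dots,S_r)$ of $V$, the function
$$\xi\mapsto\inf\{f(x)\mid x(S_i)=\xi_i\ (i=1,\dots,r)\}$$
is M-convex unless it takes the value $-\infty$.

**Proposition 5.1** *If $f$ is M-convex and $x\in F$ does not minimize $f$ on the region (5.1), then $f(y)<f(x)$ for some $y\in F$ with $\|y-x\|_1\le8$.*

(Proof) Take a better point $y\in F$ nearest to $x$. By symmetry it suffices to rule out $\sum_{v\in V_0}|y(v)-x(v)|>4$. Suppose this holds, and put $S=V_0\cap\mathrm{supp}^+(y-x)$.

Restrict $f$ to $[x,y]$, aggregate with respect to $(S,V_0\setminus S,V_1)$, and fix the last variable at $k_1$. We obtain an M-convex function in two variables. The images of $x$ and $y$ lie on the line $\xi_1+\xi_2=k_0$, at distance greater than four. By the choice of $y$, the function equals $f(x)$ at the image of $x$, and the image of $y$ is the only point of the line with a smaller value. This contradicts Theorem 2.1 (2). ■

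In contrast, no part of Theorem 3.3 extends to two constraints.

**Theorem 5.2** *Let $R\ge8$ be a multiple of four and let $L\ge1$. There exist an integer-valued M-convex function in $n=16L+8$ variables, a region (5.1), and an initial point at distance $d=4R$ from the unique optimum, with the following properties.*

1. *In every run of SD($R$), the iterate after $20(2^L-1)$ updates is at distance $2^Ld$ from the optimum.*
2. *Every run satisfies $T\ge\Delta^{\beta}$, where $\beta=1/(16\log_2(2R+2))$.*

*Up to the signs of variables, the function is the minimum weight of a perfect $b$-matching in a bipartite graph of maximum degree four.*

The construction doubles a matching in each of $L$ rounds. A round splits each edge into two lighter ones, regroups the resulting edges, and merges them in pairs. The constraints make this the fastest way to remove the heaviest edges.

**The graph.** Subscripts $j$ are read modulo four. The vertices are $a_j^i,b_j^i$ for $0\le i\le L$, and $p_j^i,q_j^i$ for $0\le i<L$. The edge set $E$ is the union of the classes
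$$\begin{aligned}
A_j^i&=\{a_j^ib_j^i\} &&(0\le i\le L),\\
B_j^i&=\{a_j^ip_{j+1}^i,\ b_{j+1}^iq_j^i\} &&(0\le i<L),\\
C_j^i&=\{p_j^ia_j^{i+1},\ q_j^ia_j^{i+1}\} &&(0\le i<L).
\end{aligned}$$
The graph is bipartite. One side consists of the $a_j^i$ with $j-i\equiv0,1$, the $b_j^i$ with $j-i\equiv2,3$, and the $p_j^i,q_j^i$ with $j-i\equiv3,0$.

**The function.** Put $\rho=R/2$, an even number, and $W=4\rho+2$. List the classes as
$$A_0^0,\dots,A_3^0,\ B_0^0,\dots,B_3^0,\ C_0^0,\dots,C_3^0,\ A_0^1,\ \dots,\ A_0^L,\dots,A_3^L.$$
Give their edges the weights $w=W^{12L+3},W^{12L+2},\dots,W,1$, in this order. For $\lambda\in\mathbf Z^E$, let $\partial\lambda=\sum_{uv\in E}\lambda(uv)(\chi_u+\chi_v)$, and define
$$f(x)=\min\{\langle w,\lambda\rangle\mid\lambda\in\mathbf Z_+^E,\ \partial\lambda=x\}.$$
This function is M-convex [7, Example 2.3]. A vector $\lambda$ attaining the minimum is called *optimal for $x$*.

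**The constraints.** Put $\gamma_0=(1,0)$, $\gamma_1=(0,1)$, $\gamma_2=-\gamma_0$ and $\gamma_3=-\gamma_1$. Give each vertex $v$ with subscript $j$ the *label* $\gamma(v)=\gamma_j$, and require
$$\sum_{v\in V}x(v)\,\gamma(v)=0.\tag{5.2}$$
After the variables with subscripts 2 and 3 are negated, this has the form (5.1), with $V$ partitioned by the parity of the subscript and $k_0=k_1=0$. Negation preserves M-convexity and distances, so we work with (5.2) directly.

The unique optimum is $0$. Let $\lambda_0$ equal $\rho$ on the four edges $a_j^0b_j^0$ and zero elsewhere. Then $x_0=\partial\lambda_0$ satisfies (5.2), and $d=8\rho=4R$.

**The moves.** Fix $i<L$. We omit the superscript $i$ and write a prime for the superscript $i+1$. To each class we associate a *move* on $\lambda$.

- For $A_j$: subtract $\rho$ on $a_jb_j$, and add $\rho$ on each of $a_jp_{j+1}$ and $b_jq_{j-1}$.
- For $B_j$: subtract $\rho/2$ on each edge of $B_j$, and add $\rho/2$ on each of $p_{j+1}a'_{j+1}$ and $q_ja'_j$.
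- For $C_j$: subtract $r$ on $p_ja'_j$ and $\rho-r$ on $q_ja'_j$, and add $\rho$ on $a'_jb'_j$. Here $r\in\{0,\dots,\rho\}$ is any value that keeps $\lambda$ nonnegative.

The corresponding changes of $\partial\lambda$ are
$$\rho(\chi_{p_{j+1}}+\chi_{q_{j-1}}),\qquad
\tfrac\rho2(\chi_{a'_j}+\chi_{a'_{j+1}}-\chi_{a_j}-\chi_{b_{j+1}}),\qquad
\rho\chi_{b'_j}-r\chi_{p_j}-(\rho-r)\chi_{q_j}.$$
Each has norm $R$ and satisfies (5.2).

The *leading class* of $\lambda$ is the heaviest class on which $\lambda$ is nonzero. Starting from $\lambda_0$, repeatedly apply a move for the leading class, until that class has superscript $L$. We call the vectors obtained in this way, including $\lambda_0$, *regular*.

Suppose that round $i$ begins with value $m=2^i\rho$ on each $a_j^ib_j^i$ and zero elsewhere. The round then proceeds as follows.

- The four $A$-classes take $m/\rho$ moves each and leave $m$ on each of the eight $B$-edges.
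- The four $B$-classes take $2m/\rho$ moves each and leave $m$ on each of the eight $C$-edges.
- The four $C$-classes take $2m/\rho$ moves each and leave $2m$ on each $a_j^{i+1}b_j^{i+1}$.

Thus round $i$ has $20\cdot2^i$ moves and doubles $\|\partial\lambda\|_1$.

**Lemma 5.3** *Let $\lambda$ be regular and optimal for $x=\partial\lambda$, and suppose that its leading class $K$ has superscript less than $L$. Let $y$ be any minimizer of $f$ over $N(x)$. Then $f(y)<f(x)$, and some move for $K$ turns $\lambda$ into a vector that is optimal for $y$.*

(Proof) See Section 6.3. ■

(Proof of Theorem 5.2) The vector $\lambda_0$ is the only nonnegative solution of $\partial\lambda=x_0$, so it is optimal for $x_0$. By Lemma 5.3 and induction, every run follows regular vectors through all $L$ rounds. This takes $20(2^L-1)$ updates and reaches a point of norm $2^Ld$. Moreover, $T\ge2^L$ and $\Delta\le4\rho W^{12L+3}\le W^{16L}$, which gives (2). ■

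**Remark 5.1** Two questions remain open. For one constraint and real-valued functions, our bounds in terms of both $n$ and $d$ are $\Omega(nd)$ and $O(nd^2)$, which leaves a factor of $d$. For two constraints, the function above is not separable, and we do not know whether the distance can grow exponentially for separable convex functions. ■

## 6 Proofs

### 6.1 Proof for the cut property

We prove Lemma 3.1. Fix $f,z,u,v$. Suppose that some $\bar x$ satisfies the hypothesis together with
$$z(u)\le\bar x(u),\qquad z(v)\ge\bar x(v),\tag{6.1}$$
and take such an $\bar x$ nearest to $z$. We shall find another one that is nearer.

Let $\hat x=\bar x+s_1+s_2$ minimize $f$ over all choices of unit vectors $s_1,s_2$. Among the minimizers, take one nearest to $z$. Since $f(\hat x)\le f(y)<f(\bar x)$, we have $\hat x\in J$ and $s_1\ne-s_2$.

Claim 1: $\hat x\in[\bar x,z]$.

Suppose that $-s_1$ is an $(\hat x,z)$-increment. By (M-EXC) and the minimality of $f(z)$, there is a unit vector $t$ such that $\hat x-s_1+t=\bar x+s_2+t$ is nearer to $z$ and has value at most $f(\hat x)$. This contradicts the choice of $\hat x$. The same holds for $-s_2$, and the claim follows.

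By Claim 1 and (6.1), neither $s_1$ nor $s_2$ belongs to $\{\chi_u,-\chi_v\}$. In particular $\hat x\ne y$. Since $f(\hat x)\le f(y)$, the hypothesis on $y$ shows that $s_1$ and $s_2$ are both positive or both negative.

Claim 2: $f(\hat x+\chi_u-\chi_v)<f(\hat x+\chi_p-\chi_q)$ whenever $(p,q)\ne(u,v)$.

Put $\theta=f(\hat x)+f(y)$. For arbitrary $p,q$, apply Lemma 2.2 at $\bar x$ to $s_1,s_2,\chi_p,-\chi_q$. We have
$$Q_0=f(\bar x)+f(\hat x+\chi_p-\chi_q),\qquad Q_1=f(\hat x)+f(\bar x+\chi_p-\chi_q).$$
In each of $Q_2$ and $Q_3$, one point is obtained from $\bar x$ by adding $s_1$ or $s_2$ and a unit vector of the opposite sign. This point differs from $y$, so its value exceeds $f(y)$. The other point has value at least $f(\hat x)$. Hence $Q_2,Q_3>\theta$.

If $(p,q)=(u,v)$, then $Q_1=\theta$, and Lemma 2.2 forces $Q_0\le\theta$. In particular $f(\bar x)$ is finite. If $(p,q)\ne(u,v)$, then $Q_1>\theta$, and Lemma 2.2 forces $Q_0>\theta$. Subtracting $f(\bar x)$ proves Claim 2.

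By Claim 2, $\hat x$ satisfies the hypothesis of the lemma. By Claim 1, it satisfies (6.1) and is nearer to $z$ than $\bar x$. This contradiction completes the proof.

### 6.2 Proof for the bound in $n$ and $d$

We prove Theorem 3.3 (3). Consider any finite initial part $x_0,\dots,x_T$ of the run. By part (1) and $x_\tau(V)=x^*(V)$, all iterates lie in the box
$$\{x\mid |x(v)-x^*(v)|\le d/2\ \ (v\in V)\}.$$
Replace $f$ by the function (3.1) restricted to this box. Now $|\Lambda|\le nd/2+1$, and $|\Lambda|\le n/2+1$ if $J\subseteq\{0,1\}^V$. Each $M_l$ consists of a single point $z_l$, and Theorem 2.1 (3) gives
$$\|z_{l+2}-z_l\|_1=2\qquad(l,\ l+2\in\Lambda).\tag{6.2}$$
Define the potential
$$\Phi(x)=\sum_{l\in\Lambda}\|x-z_l\|_1 .$$
By Theorem 3.2, no term increases in an update from $x$ to $y$.

Claim 1: The point $z_{\min\Lambda}$ satisfies (CUT$_-$), and $z_{\max\Lambda}$ satisfies (CUT$_+$).

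Let $z=z_{\min\Lambda}$, and suppose that $z(v)>y(v)$ for some $v\in\mathrm{supp}^-(y-x)$. Apply (M-EXC) to $(y,z)$ with $s=\chi_v$. The resulting $t$ is negative, since otherwise $z-s-t$ would have sum less than $\min\Lambda$. Then $y+s+t$ is a point of $N(x)$ other than $y$, and $z-s-t$ has the same sum as $z$. Thus $f(y+s+t)>f(y)$ and $f(z-s-t)\ge f(z)$, contradicting (M-EXC). The second assertion is symmetric.

Claim 2: If $\|y-x\|_1\ge4$, then $\Phi(y)\le\Phi(x)-2$.

Each term changes by an even number, so suppose that no term changes. If $z_l$ satisfies (CUT$_+$), the equality of distances forces $z_l(v)\ge x(v)$ on $\mathrm{supp}^-(y-x)$. If it satisfies (CUT$_-$), the equality forces $z_l(u)\le x(u)$ on $\mathrm{supp}^+(y-x)$. So each $z_l$ satisfies exactly one of the two conditions.

By Claim 1, there is an $l$ such that $z_l$ satisfies (CUT$_-$) and $z_{l+2}$ satisfies (CUT$_+$). The inequalities above then give
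$$z_{l+2}(v)-z_l(v)\ge|y(v)-x(v)|\quad\text{whenever }y(v)\ne x(v).$$
This contradicts (6.2), and Claim 2 follows.

Two consecutive updates cannot both have length two, since then $x_{\tau+2}$ would be a point of $N(x_\tau)$ better than $x_{\tau+1}$. So Claim 2 applies to at least $(T-1)/2$ updates, and
$$T-1\le\Phi(x_0)-\Phi(x_T)\le|\Lambda|\,\|x_0-x_T\|_1\le2d\,|\Lambda|.$$
Both bounds follow.

### 6.3 Proof for the steepest moves

We prove Lemma 5.3. Among the vectors optimal for $y$, let $\lambda'$ be one nearest to $\lambda$ in $\ell_1$-distance. Put
$$\delta=\lambda'-\lambda,\qquad h=y-x=\partial\delta.$$

Orient all edges from one side of the bipartition to the other. The flow $\delta$ decomposes, without cancellation, into unit flows along $\|h\|_1/2$ simple paths and some cycles [1]. Such a cycle can be added to $\lambda$ or subtracted from $\lambda'$, so it has weight zero by the optimality of both. Subtracting it would bring $\lambda'$ nearer to $\lambda$. Hence there is no cycle, and
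$$|\delta(e)|\le\rho\qquad(e\in E).\tag{6.3}$$

Claim 1: $\lambda'$ vanishes on the edges heavier than $K$, and $\delta(K)\le-\rho$.

Let $\omega$ be the weight of an edge of $K$. A move for $K$ leads to a point of $N(x)$, so
$$f(y)-f(x)\le-\rho\omega+\frac{2\rho\omega}W<0.\tag{6.4}$$
Each class has at most two edges. By (6.3), the edges lighter than $K$ contribute at least $-2\rho\omega/(W-1)$ to $f(y)-f(x)=\langle w,\delta\rangle$. If $\lambda'$ were positive on a heavier edge, we would have
$$f(y)-f(x)\ge W\omega-2\rho\omega-\frac{2\rho\omega}{W-1}>0.$$
If $\delta(K)\ge-\rho+1$, we would have
$$f(y)-f(x)\ge-\rho\omega+\omega-\frac{2\rho\omega}{W-1}.$$
Both contradict (6.4), since $W=4\rho+2$. This proves Claim 1.

Delete the edges heavier than $K$, on which both $\lambda$ and $\lambda'$ vanish. Define two vertex sets as follows, with superscripts abbreviated as before.

| $K$ | $S$ | $U$ |
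|---|---|---|
| $A_j$ | $\{a_j,b_j\}$ | $\{p_{j+1},q_{j-1}\}$ |
| $B_j$ | $\{a_j,p_{j+1},b_{j+1},q_j\}\cup Z$ | $\{a'_j,a'_{j+1}\}$ |
| $C_j$ | $\{p_j,q_j,a'_j\}$ | $\{b'_j,p'_{j+1}\}$ |

Here $Z$ consists of those of $p_j$ and $q_{j+1}$ whose $C$-edge has positive value in $\lambda$. The vertex $p'_{j+1}$ is omitted in the last round. The remaining graph has three properties.

(a) The edges with both ends in $S$ are those of $K$.

(b) Every other edge meeting $S$ has its other end in $U$.

(c) The vector $\lambda$ vanishes on every edge that meets $U$ but not $S$.

Properties (a) and (b) are read off from the edge list. For a vertex of $Z$, note that its $B$-class has already been processed, so its $B$-edge has been deleted and only its $C$-edge remains. For (c), the edges in question are $C$-edges of the current round when $K=A_j$, and edges of the next round when $K=C_j$. When $K=B_j$, they are edges of the next round, or the $C$-edges at $\{p_j,q_{j+1}\}\setminus Z$. In each case $\lambda$ is zero on them.

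By (c), $\delta\ge0$ on these edges. Therefore (a), (b) and Claim 1 give
$$2\rho\ \ge\ \|h\|_1\ \ge\ h(U)-h(S)\ =\ -2\delta(K)+\sum_{e:\ e\cap S=\emptyset}|e\cap U|\,\delta(e)\ \ge\ 2\rho .$$
Equality holds throughout. Consequently
$$\delta(K)=-\rho,\quad h(U)-h(S)=2\rho,\quad h\le0\text{ on }S,\quad h\ge0\text{ on }U,\quad h=0\text{ elsewhere},\tag{6.5}$$
and $\delta$ vanishes on the edges in (c).

Thus both $\lambda$ and $\lambda'$ vanish on the edges leaving $S\cup U$, and they have the same degrees outside $S\cup U$. As both are optimal, their outside parts have equal weight. We may replace the outside part of $\lambda'$ by that of $\lambda$, after which $\delta$ is supported on edges meeting $S$. It remains to determine $\delta$ from (6.5) and the fact that $h$ satisfies (5.2).

*Case $K=A_j$.* The vertices of $S$ have label $\gamma_j$, and those of $U$ have labels $\pm\gamma_{j+1}$. Hence $h(S)=0$, and so $h(a_j)=h(b_j)=0$. Since $\delta(a_jb_j)=-\rho$, we get $\delta(a_jp_{j+1})=\delta(b_jq_{j-1})=\rho$.

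*Case $K=B_j$.* All labels in $S\cup U$ are $\gamma_j$ or $\gamma_{j+1}$. Hence $h(S)+h(U)=0$, and so $h(S)=-\rho$. Put
$$r=-\delta(a_jp_{j+1}),\qquad r'=-\delta(b_{j+1}q_j),$$
so that $r+r'=\rho$. The vertices $a_j$ and $b_{j+1}$ have no other remaining edges, so $h(a_j)=-r$ and $h(b_{j+1})=-r'$. It follows that $h$ vanishes on the rest of $S$. Therefore $\delta(p_{j+1}a'_{j+1})=r$, $\delta(q_ja'_j)=r'$, and $\delta=0$ on the edges at $Z$. In particular $h(a'_j)=r'$. The constraint in direction $\gamma_j$ now reads $-r+r'=0$, and so $r=r'=\rho/2$.

*Case $K=C_j$.* All labels in $S\cup U$ are $\gamma_j$, except that of $p'_{j+1}$. If this vertex is present, then $h(p'_{j+1})=0$ and hence $\delta(a'_jp'_{j+1})=0$. Again $h(S)=-\rho$. Since $h(p_j)+h(q_j)=\delta(K)=-\rho$, we obtain $h(a'_j)=0$ and $\delta(a'_jb'_j)=\rho$. The values of $\delta$ on the two edges of $K$ are $h(p_j)$ and $h(q_j)$, which are nonpositive.

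In every case $\lambda'$ is obtained from $\lambda$ by a move for $K$. Together with (6.4), this proves Lemma 5.3.
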